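# A Two-Sided Maximum Principle with Quadratic Error for Nondegenerate Jump Diffusions under Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a maximum principle for partial information control that needs no concavity and is both necessary and sufficient, up to the square of the estimation error. The state is a finite-dimensional, uniformly nondegenerate jump diffusion with finite jump intensity and bounded, sufficiently smooth Markovian data. The control ranges over an arbitrary compact set and may enter the drift, the volatility and the jumps. Take any control, and any state estimate whose error has size $\rho$ in a conditional $L^p$ sense, $p>2$. Then the loss of the control equals, up to a factor $1\pm\varepsilon$ and an error $C_\varepsilon\rho^2$, the expected amount by which it fails to maximize the full information Hamiltonian at the estimate. The error becomes $\rho^2\log(1/\rho)$ for $p=2$ and $\rho^p$ for $1\le p<2$. All three orders are sharp. We give applications to delayed information and to partial observation.

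AMS Subject Classification: 93E20, 93E11, 60H30, 35K55.

Key words: maximum principle, partial information, jump diffusion, Bellman equation, Evans–Krylov estimate, stochastic flows.

## 1 Introduction

In this paper we ask whether a controller who knows the state only approximately can tell good controls from bad ones by looking at a Hamiltonian. Our starting point is the work of Meyer-Brandis, Menoukeu Pamen, Proske and Binti Salleh [13]. They consider controls adapted to a general subfiltration, with delayed information and noisy observation of a diffusion as the main examples. Their aim is a maximum principle that requires neither concavity nor the solution of a backward adjoint equation. Their Theorem 4 is a stationarity condition at critical points. Without concavity, such a condition does not say how good a control is.

We answer this question for finite-dimensional, uniformly nondegenerate jump diffusions with finite jump intensity and bounded Markovian data (conditions 1–3 of Section 3.2). Let $H(t,x,v)$ be the Hamiltonian formed with the value function of the fully observed problem, and let $J^*$ be the value of that problem. Given a control $u$ and an estimate $\widehat X$ of its state, put

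$$\widehat\Lambda(u)=\mathbb E\int_0^T\Big[\max_v H(t,\widehat X_t,v)-H(t,\widehat X_t,u_t)\Big]dt .$$

The integrand involves only the estimate and the action taken. Suppose that the estimate has accuracy $\rho$ in $L^p$ for some $p>2$ (Definition 1). This holds, for example, if $|\widehat X_t-X_t|\le\rho$. Our main result, Theorem 9, states that for every $\varepsilon\in(0,1]$

$$(1-\varepsilon)\widehat\Lambda(u)-C_\varepsilon\rho^2\ \le\ J^*-J(u)\ \le\ (1+\varepsilon)\widehat\Lambda(u)+C_\varepsilon\rho^2 . \tag{1.1}$$

The constant does not depend on the control, the estimate or the information structure. The errors may be biased or chosen by an adversary. We assume no convexity of the control set, no uniqueness of maximizers and no regularity of the optimal feedback or of its switching sets. In particular, every feedback that maximizes $H$ loses at most $C\rho^2$ when it is evaluated at the estimate. Conversely, every control with loss $O(\rho^2)$ maximizes the Hamiltonian at the estimate up to $O(\rho^2)$ in the mean.

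For linear-quadratic problems, (1.1) follows by completing a square. With controlled volatility, however, regularity theory only shows that $H$ is Hölder continuous in $x$ with a small exponent $\alpha$, and a direct comparison gives the error $\rho^\alpha$. We reach $\rho^2$ in two steps. First we prove an estimate of Evans–Krylov type for the gaps $\max H-H(\cdot,v)$, relative to the size of the gaps themselves. Then we use stochastic flows to bound that size, along any controlled trajectory, by the loss of the control. At a suitable scale the loss reappears with a small factor and can be absorbed.

Maximum principles under partial information or observation are found in [1, 2, 13, 14, 17]. Conditions for near-optimality under full information are due to Zhou [20], whose sufficient condition uses concavity. For exact separation of estimation and control see [19, 6], and for delayed information see [16]. The closest quantitative results known to us are of two kinds. Bozkurt, Mahajan, Nayyar and Ouyang [3] bound the loss of certainty equivalent policies with arbitrary estimates in discrete time. Krylov [11] and Jakobsen, Picarelli and Reisinger [8] bound the loss from piecewise constant controls for possibly degenerate diffusions. They obtain the orders $1/6$ and $1/4$ in the time step, which corresponds to our $\rho^2$. Order one is obtained in [8] under an assumed bound involving fourth derivatives of a value function.

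Our tools are the regularity theory of [4, 10, 15, 18] and Krylov's method of differentiating controlled flows [9]. The idea that second derivatives along trajectories control an integrated curvature of the Hamiltonian also underlies Evans's adjoint method [5].

The paper is organized as follows. Section 2 describes the control problem and the estimates. Section 3 proves the maximum principle. Section 4 treats delayed information (Theorem 11) and partial observation (Theorem 12), and shows that the error terms are sharp.

## 2 Framework

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{0\le t\le T},P)$ satisfy the usual conditions. Relative to this filtration, let $B$ be a $d$-dimensional Brownian motion and $N(dt,d\xi)$ a Poisson random measure with intensity $dt\,\nu(d\xi)$, where $\xi\in\mathbb R_0=\mathbb R\setminus\{0\}$. The filtration may carry further noise.

Let $U$ be a compact metric space and $\mathcal A$ the set of predictable $U$-valued processes. The state $X=X^u\in\mathbb R^n$ solves

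$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dB_t+\int_{\mathbb R_0}\theta(t,X_{t-},u_t,\xi)\,N(dt,d\xi) \tag{2.1}$$

with a given $\mathcal F_0$-measurable initial value. The performance functional, the full information value and the *loss* of $u$ are

$$J(u)=\mathbb E\Big[\int_0^Tf(t,X_t,u_t)\,dt+g(X_T)\Big],\qquad J^*=\sup_{u\in\mathcal A}J(u),\qquad \Lambda(u)=J^*-J(u).$$

Under partial information one maximizes $J$ over a subclass of $\mathcal A$, such as the controls that are predictable for a subfiltration $\mathcal E_t\subset\mathcal F_t$.

For points $z=(t,x)$ and $z'=(t',x')$ we use the parabolic distance

$$\mathrm d(z,z')=\max\big(|t-t'|^{1/2},|x-x'|\big).$$

Write $Y_t=(t,X_t)$. An *estimate* is any measurable process $\widehat Y$ with values in $[0,T]\times\mathbb R^n$. Usually $\widehat Y_t=(t,\widehat X_t)$.

**Definition 1** *Let $p\ge1$ and $0<\rho\le1/2$. The estimate $\widehat Y$ has* accuracy $\rho$ in $L^p$ *if there is a function $\pi\ge0$ with $\int_0^T\pi(t)dt\le\rho^2$ such that the following holds. For almost every $t$ there are a $\sigma$-algebra $\mathcal H_t\subset\mathcal F$, an $\mathcal H_t$-measurable point $A_t\in[0,T]\times\mathbb R^n$ and an event $\Omega_t$ with $P(\Omega_t^c)\le\pi(t)$ and*

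$$\mathbb E\Big[\big(\mathrm d(Y_t,A_t)+\mathrm d(\widehat Y_t,A_t)\big)^p\,\mathbf 1_{\Omega_t}\,\Big|\,\mathcal H_t\Big]\le\rho^p\quad a.s. \tag{2.2}$$

The choice $A_t=Y_t$ covers arbitrary errors bounded by $\rho$. For an $\mathcal E_t$-adapted estimate, the choice $A_t=\widehat Y_t$, $\mathcal H_t=\mathcal E_t$ covers the posterior bound $\mathbb E[|X_t-\widehat X_t|^p\mid\mathcal E_t]\le\rho^p$. In Section 4.2, $A_t$ will be formed from a recent state. The event $\Omega_t$ allows us to discard recent jumps.

## 3 A Two-Sided Maximum Principle for Jump Diffusions

### 3.1 Some facts on parabolic equations

Let $Q_r(z)$ be the closed $\mathrm d$-ball of radius $r$ about $z$. Put $Q_r=Q_r(0)$ and $\mathbb S=[-1,T]\times\mathbb R^n$. We write $D$ for the spatial derivative, $\|\cdot\|_0$ for the supremum norm and $[\cdot]_\alpha$ for the Hölder seminorm with respect to $\mathrm d$. Further,

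$$\|w\|_\alpha=\|w\|_0+[w]_\alpha,\qquad \|w\|_{2+\alpha}=\|w\|_\alpha+\|Dw\|_\alpha+\|D^2w\|_\alpha+\|\partial_tw\|_\alpha .$$

The domain is indicated after a semicolon. We use the Evans–Krylov theorem in its form for Hölder continuous data; see [4, 10, 15, 18] and [12, Chapter XIV].

**Lemma 2** *Given $n$ and $\kappa\in(0,1]$, there is $\alpha\in(0,1)$ with the following property. Let $(a^i,b^i,k^i)$ be any family with $\kappa I\le a^i\le\kappa^{-1}I$, $\|a^i\|_\alpha+\|b^i\|_\alpha\le K'$ and $\sup_i\|k^i\|_\alpha<\infty$. Consider the equation*

$$\partial_tw+\sup_i\big(a^i:D^2w+b^i\cdot Dw+k^i\big)=0 .$$

(i) *If $0<r<r'\le1$ and $w\in C^{2+\alpha}(Q_{r'})$ is a solution, then*

$$\|w\|_{2+\alpha;Q_r}\le C\Big(\|w\|_{0;Q_{r'}}+\big|\sup_ik^i(0)\big|+\sup_i[k^i]_{\alpha;Q_{r'}}\Big),\qquad C=C(n,\kappa,K',r,r').$$

(ii) *For $g\in C_b^3(\mathbb R^n)$ there is a unique solution $w\in C^{2+\alpha}(\mathbb S)$ with $w(T,\cdot)=g$, and*

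$$\|w\|_{2+\alpha}\le C\big(\|g\|_{C^3_b}+\sup_i\|k^i\|_\alpha\big),\qquad C=C(n,\kappa,K',T).$$

Now let $\mathcal P=\partial_t+a:D^2$ with a constant matrix $\kappa I\le a\le\kappa^{-1}I$. We call solutions of $\mathcal Ph=0$ *caloric*. Let $\Gamma$ be the fundamental solution of $\mathcal P$, and let $\chi_0$ be a smooth cutoff supported in $Q_{1/16}$ and equal to one near $0$. Then $\phi=\delta_0-\mathcal P(\chi_0\Gamma)$ is smooth and supported in $Q_{1/16}$, with derivatives bounded uniformly in $a$. If $h$ is caloric in the interior of $Q_{3/4}$, then

$$h=\phi*h\quad\text{on }Q_{5/8}. \tag{3.1}$$

**Lemma 3** *For $\varepsilon\in(0,1]$ there is $C_1=C_1(n,\kappa,\varepsilon)$ such that every nonnegative caloric function $h$ on $Q_{1/2}$ satisfies*

$$\operatorname*{osc}_{Q_\tau}h\le\frac\varepsilon2\inf_{Q_\tau}h+C_1\tau^3\operatorname*{osc}_{Q_{1/2}}h,\qquad 0<\tau\le\tfrac12 .$$

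**Proof.** Put $r=L\tau$, where $L\ge2$ is chosen below. If $r>1/8$, the inequality holds once $C_1\ge(8L)^3$.

Let $r\le1/8$, and let $z_1=(t_1,x_1)$ minimize $h$ over $Q_\tau$. Then $Q_{2r}(z_1)\subset Q_{3/8}$. Let $P$ be the Taylor polynomial of $h$ at $z_1$ of parabolic degree two. Interior derivative estimates give

$$|h-P|\le Cr^3\operatorname*{osc}_{Q_{1/2}}h\quad\text{on }Q_r(z_1).$$

Harnack's inequality for the backward equation gives $0\le h\le Ch(z_1)$ on the cylinder $\{r^2/2\le t-t_1\le r^2,\ |x-x_1|\le r\}$. Together these bound $|P|$ on that cylinder. By scaling and the equivalence of norms on polynomials of bounded degree,

$$\operatorname*{osc}_{Q_{2\tau}(z_1)}P\le \frac CL\Big(h(z_1)+r^3\operatorname*{osc}_{Q_{1/2}}h\Big).$$

Since $Q_\tau\subset Q_{2\tau}(z_1)\subset Q_r(z_1)$, it remains to choose $L$ with $C/L\le\varepsilon/2$. ■

### 3.2 Assumptions and the Hamiltonian

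We impose the following conditions, with a constant $K\ge1$.

1. The functions $b,\sigma,f,\theta$ are deterministic and Borel. They are continuous in $(t,x,v)$, $K$-Lipschitz in $t$ and twice continuously differentiable in $x$. They and their first two $x$-derivatives are bounded by $K$.
2. $\|g\|_{C_b^3}\le K$ and $\nu(\mathbb R_0)\le K$.
3. $\sigma\sigma^\top\ge K^{-1}I$.

We extend the coefficients to $t\in[-1,0]$ by their values at $t=0$. Put $a=\frac12\sigma\sigma^\top$, write $b^v=b(\cdot,\cdot,v)$ and so on, and set

$$I^vw(t,x)=\int_{\mathbb R_0}\big[w(t,x+\theta(t,x,v,\xi))-w(t,x)\big]\nu(d\xi).$$

Fix $\varepsilon\in(0,1]$. From now on $C$ depends only on $n,d,K,T,\varepsilon$, and in Section 3.5 also on $p$. Further dependence is shown by a subscript.

There is a function $V$ with $\|V\|_{2+\alpha;\mathbb S}\le C$ and $V(T,\cdot)=g$ that solves

$$\partial_tV+\max_{v\in U}H(\cdot,v)=0,\qquad H(\cdot,v):=a^v:D^2V+b^v\cdot DV+F^v,\qquad F^v:=f^v+I^vV . \tag{3.2}$$

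Indeed, start from $V_0=0$ and define $V_{j+1}$ by Lemma 2(ii) with $k^v=f^v+I^vV_j$. The comparison principle gives

$$\|(V_{j+1}-V_j)(t)\|_0\le2K\int_t^T\|(V_j-V_{j-1})(s)\|_0\,ds,$$

so $V_j$ is uniformly bounded and converges uniformly. By interpolation,

$$\|V_{j+1}\|_{2+\alpha}\le C(1+\|V_j\|_\alpha)\le\tfrac12\|V_j\|_{2+\alpha}+C(1+\|V_j\|_0).$$

Hence the sequence is bounded in $C^{2+\alpha}$, and its limit solves (3.2).

The *gap* of an action $v$ is

$$G^v=\max_{v'\in U}H(\cdot,v')-H(\cdot,v)=-\big(\partial_tV+a^v:D^2V+b^v\cdot DV+F^v\big).$$

Thus $\min_vG^v\equiv0$ and $\|G^v\|_{\alpha;\mathbb S}\le C$. An *optimal feedback* is a Borel map $u^*:\mathbb S\to U$ with $G^{u^*(z)}(z)=0$ for all $z$. One exists by measurable selection.

Itô's formula gives $\mathbb EV(0,X_0)-J(u)=\mathbb E\int_0^TG^{u_t}(Y_t)dt$. The right side is nonnegative. By Hölder continuity it tends to zero if an optimal feedback is sampled and held on finer and finer time grids. Therefore $J^*=\mathbb EV(0,X_0)$ and

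$$\Lambda(u)=\mathbb E\int_0^TG^{u_t}(Y_t)\,dt\le C. \tag{3.3}$$

Each of the functions $\varphi=V,\sigma^v,a^v,b^v,F^v$ is bounded and Lipschitz in $t$ and has two bounded $x$-derivatives, uniformly in $v$. Consequently

$$\begin{aligned}|\varphi(t+s,x+y)-\varphi(t,x)-D\varphi(t,x)y|&\le C(|s|+|y|^2),\\ |D\varphi(t+s,x+y)-D\varphi(t,x)|&\le C(|s|^{1/2}+|y|).\end{aligned} \tag{3.4}$$

For the second line, apply $\|D\psi\|_0^2\le C\|\psi\|_0\|D^2\psi\|_0$ to $\psi=\varphi(t+s,\cdot)-\varphi(t,\cdot)$.

### 3.3 The local structure of the gaps

For $z\in[0,T]\times\mathbb R^n$, $r>0$ and $Q=Q_r(z)\cap\mathbb S$, define

$$\mu(z,r)=\sup_{v\in U}\Big\{\operatorname*{osc}_QG^v-\varepsilon\inf_QG^v\Big\},\qquad \omega(z,r)=\operatorname*{osc}_QD^2V+\operatorname*{osc}_Q\partial_tV .$$

Both quantities are nonnegative, bounded, continuous in $z$ and monotone under inclusion of cylinders. Moreover $\mu(z,r)\le Cr^\alpha$. Our aim is a much better bound for $\mu$ along trajectories.

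In this subsection fix $0<R\le1$ and $z_0=(t_0,x_0)$ with $0\le t_0\le T-R^2$. For a function $\varphi$ on $\mathbb S$, write $\varphi_R(s,y)=\varphi(t_0+R^2s,x_0+Ry)$ for $(s,y)\in Q_1$. We abbreviate

$$\mu=\mu(z_0,R),\qquad \omega=\omega(z_0,R),\qquad e=R\omega+R^2 .$$

Let $\beta^v=\beta^v(z_0,R)$ be the mean of $G^v_R$ over $Q_1$. Let $\gamma=\gamma(z_0,R)$ be the mean of

$$R^{-1}\Big|(DV)_R(s,y)+(DV)_R(s,y')-2(DV)_R\big(s,\tfrac{y+y'}2\big)\Big|$$

over $|s|,|y|,|y'|\le1$.

Let $P$ be the Taylor polynomial of $V$ at $z_0$ of parabolic degree two, and put $w=R^{-2}(V-P)_R$. Then $\|w\|_{0;Q_1}\le C\omega$ and

$$G^v_R=-\big(\partial_sw+a^v_R:D^2w+k^v\big),\qquad k^v=\big(\partial_tP+a^v:D^2P+b^v\cdot DV+F^v\big)_R . \tag{3.5}$$

We have $\sup_vk^v(0)=0$, and $[k^v]_{\alpha;Q_1}\le CR$ by (3.4). Since $\min_vG^v=0$, Lemma 2(i) gives

$$\|w\|_{2+\alpha;Q_{7/8}}\le C(\omega+R). \tag{3.6}$$

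Next we freeze the coefficients. Put $\mathcal P^v=\partial_s+a^v(z_0):D^2$ and

$$\psi^v=\partial_tP+a^v:D^2P+b^v\cdot DP+F^v,\qquad \ell^v(y)=\psi^v(z_0)+RD\psi^v(z_0)y .$$

By (3.4), the function $\psi^v_R-\ell^v$ is $CR^2$-Lipschitz on $Q_1$, and it vanishes at $0$. Also $k^v=\psi_R^v+Rb^v_R\cdot Dw$. Hence (3.5) and (3.6) yield

$$G_R^v=-\mathcal P^vw-\ell^v+\Theta^v,\qquad\|\Theta^v\|_{\alpha;Q_{7/8}}\le Ce, \tag{3.7}$$

where

$$\Theta^v=-(a^v_R-a^v(z_0)):D^2w-Rb^v_R\cdot Dw-(\psi_R^v-\ell^v).$$

**Lemma 4** *For every $v\in U$,*

$$\omega(z_0,R/2)\le\tfrac14\omega+C(\gamma+\beta^v+R).$$

**Proof.** For $\tilde w\in C^{2+\alpha}(Q_{1/2})$, let $\gamma[\tilde w]$ be the integral of

$$\big|D\tilde w(s,y)+D\tilde w(s,y')-2D\tilde w\big(s,\tfrac{y+y'}2\big)\big|$$

over $|s|\le1/4$ and $|y|,|y'|\le1/2$. We claim that for each $\eta>0$, on $Q_{1/2}$,

$$\operatorname{osc}D^2\tilde w+\operatorname{osc}\partial_s\tilde w\le\eta\|\tilde w\|_{2+\alpha}+C_\eta\big(\gamma[\tilde w]+\|\partial_s\tilde w+a_0:D^2\tilde w-c\|_{L^1}\big), \tag{3.8}$$

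uniformly over constants $c$ and constant matrices $a_0$ with $|a_0|\le K^2$.

Suppose not. Then there is a sequence for which the left side equals one, the $C^{2+\alpha}$ norms are at most $1/\eta$, and the last bracket tends to zero. The constants $c$ in this sequence are bounded. By the Arzelà–Ascoli theorem we obtain a limit $\tilde w$ for which the left side equals one and the bracket vanishes. Then $D\tilde w(s,\cdot)$ is affine, so $D^2\tilde w$ does not depend on $y$. Neither does $\partial_s\tilde w=c-a_0:D^2\tilde w$. Thus $\tilde w(s,y)-\tilde w(0,y)$ is independent of $y$. It follows that $D^2\tilde w$ is constant, and then so is $\partial_s\tilde w$. This is a contradiction.

We have $\gamma[w]\le C\gamma$. Since $D^2w$ is bounded, (3.5) gives $|\mathcal P^vw+k^v(0)|\le G_R^v+CR$. Now apply (3.8) to $w$, use (3.6), and take $\eta$ small. ■

The next lemma is the central step. The oscillation $\omega$ of the Hessian can be far larger than the gaps, and it is essential that it enters only through the product $R\omega$.

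**Lemma 5** *Fix $v_0\in U$. For every $v\in U$ there is a decomposition $G_R^v=h^v+q^v$ on $Q_{1/2}$ such that $\mathcal P^{v_0}h^v=0$ and, for every $\eta>0$,*

$$\|q^v\|_{\alpha;Q_{1/2}}\le C(\mu+\beta^{v_0}+e),\qquad\|q^v\|_{0;Q_{1/2}}\le\eta\mu+C_\eta(\beta^{v_0}+e).$$

**Proof.** Put $M=\mu+\beta^{v_0}+e$. By the definition of $\mu$ we have $\sup_{Q_1}G_R^{v_0}\le\mu+2\beta^{v_0}$. Let $\chi$ be a smooth cutoff equal to one on $Q_{3/4}$ and supported in the interior of $Q_{7/8}$. Let $W$ be the heat potential solving

$$-\mathcal P^{v_0}W=\chi\,(G_R^{v_0}-\Theta^{v_0})\quad\text{on }[-1,1]\times\mathbb R^n,\qquad W(1,\cdot)=0 .$$

The right side is Hölder continuous, so $W\in C^{2+\alpha}$. Since the heat kernel has mass one at each time,

$$\|W\|_0\le CM,\qquad\|W\|_{L^1}\le C(\beta^{v_0}+e). \tag{3.9}$$

By (3.7), $\mathcal P^{v_0}(w-W)=-\ell^{v_0}$ on $Q_{3/4}$. In particular, $w-W$ is smooth in the interior of this cylinder. Define

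$$h^v=-\mathcal P^v(w-W)-\ell^v,\qquad q^v=\Theta^v-\mathcal P^vW .$$

Then $G_R^v=h^v+q^v$. The frozen operators commute, and they annihilate affine functions of $y$. Hence

$$\mathcal P^{v_0}h^v=\mathcal P^v\ell^{v_0}-\mathcal P^{v_0}\ell^v=0 .$$

Let $U_0$ be the set of actions $v$ for which $G_R^v$ vanishes somewhere in $Q_1$. For these actions, $0\le G^v_R\le\mu$ on $Q_1$. By (3.1),

$$h^v=\phi*(G_R^v-\Theta^v)+(\mathcal P^v\phi)*W\quad\text{on }Q_{5/8},$$

and therefore $\|h^v\|_{\alpha;Q_{5/8}}\le CM$ for $v\in U_0$.

On the other hand, $\min_{v\in U_0}G_R^v=0$ throughout $Q_1$. This says that $W$ itself solves a Bellman equation:

$$\partial_sW+\sup_{v\in U_0}\big(a^v(z_0):D^2W-h^v-\Theta^v\big)=0\quad\text{on }Q_{5/8}.$$

Its data have $C^\alpha$ norm at most $CM$. So Lemma 2(i) and (3.9) give $\|W\|_{2+\alpha;Q_{1/2}}\le CM$. This proves the first bound, for all $v\in U$. The second follows from (3.9) and the interpolation inequality

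$$\|\partial_sW\|_0+\|D^2W\|_0\le\eta'\|W\|_{2+\alpha}+C_{\eta'}\|W\|_{L^1}\quad\text{on }Q_{1/2},$$

with $\eta'$ a small multiple of $\eta$. ■

**Proposition 6** (i) *For $0<\tau\le1$ we have $\mu(z_0,\tau R)\le C\tau^\alpha(\mu+e)$.*

(ii) *There is $\tau_0\in(0,1/2]$, depending only on $n,K,\varepsilon$, such that for every $v_0\in U$*

$$\mu(z_0,\tau_0R)\le\tfrac12\tau_0^2\,\mu+C(\beta^{v_0}+e).$$

**Proof.** Fix $v\in U$ and $\tau\le1/2$, and put $m=\inf_{Q_\tau}G_R^v$. By the definition of $\mu$,

$$\operatorname*{osc}_{Q_1}G_R^v\le\varepsilon m+\mu . \tag{3.10}$$

(i) Apply Lemma 5 with an action $v_0$ such that $G^{v_0}(z_0)=0$. Then $\beta^{v_0}\le\mu$. Interior estimates for $h^v$ and (3.10) give

$$\operatorname*{osc}_{Q_\tau}G_R^v\le C\tau\operatorname*{osc}_{Q_{1/2}}h^v+C\tau^\alpha(\mu+e)\le C\tau\,\varepsilon m+C\tau^\alpha(\mu+e).$$

When $C\tau\le1$, subtract $\varepsilon m$ and take the supremum over $v$. For the remaining $\tau$ the claim follows from monotonicity.

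(ii) Apply Lemma 5 with the given $v_0$, and let $\zeta=\eta\mu+C_\eta(\beta^{v_0}+e)$. The function $h^v+\zeta$ is nonnegative and caloric on $Q_{1/2}$. Lemma 3 and (3.10) give

$$\operatorname*{osc}_{Q_\tau}G_R^v\le2\zeta+\frac\varepsilon2(m+2\zeta)+C_1\tau^3(\varepsilon m+\mu+2\zeta).$$

Choose $\tau=\tau_0\le1/2$ with $C_1\tau_0\le1/4$. Then the right side is at most $\varepsilon m+\frac14\tau_0^2\mu+4\zeta$. Take $\eta=\tau_0^2/16$. ■

### 3.4 A probabilistic estimate along controlled trajectories

Fix an arbitrary $u\in\mathcal A$, and write $\Lambda=\Lambda(u)$ and $T_R=(T-R^2)^+$.

**Lemma 7** *For $0<R\le1$,*

$$\mathbb E\int_0^{T_R}\big[\beta^{u_t}(Y_t,R)+\gamma(Y_t,R)^2\big]dt\le C(\Lambda+R^2).$$

**Proof.** We may assume $R^2<T$. We use the linearized flow of the continuous part of (2.1), restarted so that it stays close to the identity. Let $\Psi_0=I$ and

$$d\Psi_t=Db(Y_t,u_t)\Psi_t\,dt+\sum_{k=1}^dD\sigma_k(Y_t,u_t)\Psi_t\,dB_t^k,$$

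where $\sigma_k$ are the columns of $\sigma$. Reset $\Psi$ to $I$ whenever the Frobenius norm $|\Psi-I|$ reaches $1/2$.

Between resets, $|\Psi-I|^2$ has bounded drift and bounded diffusion coefficient. Each completed cycle raises it from $0$ to $1/4$. Summing Itô's formula over the first $j$ cycles, stopped at $T$, and letting $j\to\infty$ shows that the expected number of resets in $[0,T]$ is at most $C$.

Take $(c_1,c_2,c_3)=(1,1,-2)$ and deterministic $|s_i|\le R^2$, $|y_i|\le2R$ with $y_1+y_2=2y_3$. For $t\le T_R$ put

$$Y^i_t=(t+s_i,\,X_t+\Psi_ty_i),\qquad S_t=\sum_ic_iV(Y_t^i).$$

Expand about $Y_t$ using (3.4). The constant and linear terms cancel, so

$$|S_t|+\Big|\sum_ic_iF^{u_t}(Y_t^i)\Big|\le CR^2 . \tag{3.11}$$

Between resets and jumps of $N$, the process $X_t+\Psi_ty_i$ has drift $b+Db\,\Psi_ty_i$ and diffusion columns $\sigma_k+D\sigma_k\Psi_ty_i$, with coefficients evaluated at $(Y_t,u_t)$. By (3.4), these differ from $b(Y_t^i,u_t)$ and $\sigma_k(Y_t^i,u_t)$ by $O(R^2)$. The drift of $V(Y_t^i)$ is therefore

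$$-G^{u_t}(Y_t^i)-F^{u_t}(Y_t^i)+O(R^2).$$

At a reset or a jump, $S$ changes by at most $CR^2$, again by (3.11). Hence

$$S_t=S_0-\int_0^t\sum_ic_iG^{u_r}(Y_r^i)\,dr+L_t+\int_0^t\Sigma_r\cdot dB_r, \tag{3.12}$$

where the expected total variation of $L$ is at most $CR^2$. Moreover,

$$\Sigma_t=\sigma(Y_t,u_t)^\top\sum_ic_iDV(Y_t^i)+O(R^2). \tag{3.13}$$

Indeed, since $\sum c_iy_i=0$, the $k$-th component of the remainder equals

$$\sum_ic_i\big(DV(Y_t^i)-DV(Y_t)\big)\cdot D\sigma_k\Psi_ty_i,$$

which is $O(R^2)$ by (3.4).

First take the three shifts $(s,y)$, $(s,-y)$, $(0,0)$. Taking expectations in (3.12) and using $G\ge0$, (3.3) and (3.11), we get

$$\mathbb E\int_0^{T_R}G^{u_t}(t+s,X_t+\Psi_ty)\,dt\le2\Lambda+CR^2,\qquad|s|\le R^2,\ |y|\le2R. \tag{3.14}$$

It follows that, for any choice of shifts, the whole finite variation part of $S$ has expected variation at most $C(\Lambda+R^2)$. Itô's formula for $S^2$ and (3.11) now give

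$$\mathbb E\int_0^{T_R}|\Sigma_t|^2dt\le CR^2(\Lambda+R^2).$$

By (3.13) and condition 3,

$$\mathbb E\int_0^{T_R}R^{-2}\Big|\sum_ic_iDV(Y_t^i)\Big|^2dt\le C(\Lambda+R^2). \tag{3.15}$$

Average (3.14) over $(s,y)$. Average (3.15), with $s_1=s_2=s_3=s$, over $(s,y_1,y_2)$. The matrix $\Psi_t$ maps the ball of radius $2R$ onto a set containing the ball of radius $R$, and $0<\det\Psi_t\le(3/2)^n$. The change of variables $y\mapsto\Psi_ty$, together with the Cauchy–Schwarz inequality for $\gamma$, completes the proof. ■

**Proposition 8** *For every $u\in\mathcal A$ and every $r>0$,*

$$\mathbb E\int_0^T\mu(Y_t,r)\,dt\le C\big(r^2+r^\alpha\Lambda^{1-\alpha/2}\big).$$

**Proof.** Denote the left side by $\bar\mu(r)$, and define $\bar\omega(r)$ in the same way. Both functions are bounded and nondecreasing. Let $R\le1$. We apply the results of Section 3.3 at $z_0=Y_t$ for $t<T_R$. The remaining times contribute at most $CR^2$.

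Lemma 4 with $v=u_t$, Lemma 7 and $\Lambda\le C$ give

$$\bar\omega(R/2)\le\tfrac14\bar\omega(R)+C(\sqrt\Lambda+R).$$

By induction over $R=2^{-k}$ and monotonicity, $\bar\omega(R)\le C(\sqrt\Lambda+R)$. Thus the expected time integral of $e=R\omega+R^2$ is at most $C(\Lambda+R^2)$.

Next, Proposition 6(ii) with $v_0=u_t$ and Lemma 7 give

$$\bar\mu(\tau_0R)\le\tfrac12\tau_0^2\,\bar\mu(R)+C(\Lambda+R^2).$$

By induction over $R=\tau_0^k$ and monotonicity, $\bar\mu(R)\le C(\Lambda+R^2)$.

Finally apply Proposition 6(i) for $t<T_R$, and use $\mu(z,r)\le Cr^\alpha$ for the remaining times. This gives

$$\bar\mu(r)\le C(r/R)^\alpha(\Lambda+R^2),\qquad0<r\le R\le1 .$$

For $r\le1$ choose $R=\min\{1,\max(r,\sqrt\Lambda)\}$. For $r>1$ the claim follows from boundedness. ■

### 3.5 The maximum principle

For a control $u$ and an estimate $\widehat Y$ of its state, define

$$\widehat\Lambda(u)=\mathbb E\int_0^T\Big[\max_{v\in U}H(\widehat Y_t,v)-H(\widehat Y_t,u_t)\Big]dt .$$

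Put also

$$\Phi_p(\rho)=\begin{cases}\rho^2,&p>2,\\ \rho^2\log(1/\rho),&p=2,\\ \rho^p,&1\le p<2.\end{cases}$$

**Theorem 9** *Assume conditions 1–3, and let $p\ge1$ and $\varepsilon\in(0,1]$. There is $C=C(n,d,K,T,p,\varepsilon)$ such that the following statements hold for every $u\in\mathcal A$ and every estimate $\widehat Y$ of its state with accuracy $\rho$ in $L^p$.*

(i) *We have*

$$(1-\varepsilon)\widehat\Lambda(u)-C\Phi_p(\rho)\le J^*-J(u)\le(1+\varepsilon)\widehat\Lambda(u)+C\Phi_p(\rho).$$

*In particular, if $u_t=u^*(\widehat Y_t)$ for an optimal feedback $u^*$, then $J^*-J(u)\le C\Phi_p(\rho)$.*

(ii) *Suppose that $\widehat Y$ is predictable for a subfiltration $\{\mathcal E_t\}$. Suppose also that $u$ satisfies, along its own state $Y$, the conditional maximum condition in the integrated form*

$$\mathbb E\int_0^TH(Y_t,u_t)\,dt\ge\mathbb E\int_0^TH(Y_t,v_t)\,dt$$

*for all $\{\mathcal E_t\}$-predictable $U$-valued processes $v$. Then $J^*-J(u)\le C\Phi_p(\rho)$.*

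**Proof.** Consider the bounded measurable process

$$\Xi_t=\sup_{v\in U}\Big\{|G^v(Y_t)-G^v(\widehat Y_t)|-\varepsilon\min\big(G^v(Y_t),G^v(\widehat Y_t)\big)\Big\}.$$

We first show that

$$\mathbb E\int_0^T\Xi_t\,dt\le\varepsilon\Lambda+C\Phi_p(\rho). \tag{3.16}$$

Fix $t$ for which (2.2) holds, and let $\Delta=\mathrm d(Y_t,A_t)+\mathrm d(\widehat Y_t,A_t)$. On the event $\{\Delta\le r\}$ we have $\Xi_t\le\mu(A_t,r)$. Put $r_k=2^k\rho$, and let $k_0$ be the first index with $r_{k_0}\ge1$. By (2.2),

$$P\big(\{\Delta>r_k\}\cap\Omega_t\mid\mathcal H_t\big)\le2^{-kp}.$$

Split $\Omega_t$ according to the dyadic size of $\Delta$. Since $\mu(A_t,r_k)$ is $\mathcal H_t$-measurable, we obtain

$$\mathbb E\,\Xi_t\le C\sum_{k=0}^{k_0}2^{-kp}\,\mathbb E\mu(A_t,r_k)+C\rho^p+C\pi(t).$$

On $\{\Delta\le2\rho\}$ we have $Q_{r_k}(A_t)\subset Q_{3r_k}(Y_t)$. Therefore

$$\mathbb E\mu(A_t,r_k)\le\mathbb E\mu(Y_t,3r_k)+2^{-p}\,\mathbb E\mu(A_t,r_k)+C\pi(t),$$

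and the middle term can be absorbed on the left. Integrate in $t$ and apply Proposition 8. Since $\alpha<1\le p$,

$$\begin{aligned}\mathbb E\int_0^T\Xi_t\,dt&\le C\sum_{k=0}^{k_0}2^{-kp}\big(r_k^2+r_k^\alpha\Lambda^{1-\alpha/2}\big)+C\rho^p+C\rho^2\\&\le C\Phi_p(\rho)+C\rho^\alpha\Lambda^{1-\alpha/2}.\end{aligned}$$

Young's inequality bounds the last term by $\varepsilon\Lambda+C\rho^2$. This proves (3.16).

(i) By (3.3), the definition of $\Xi$ and (3.16),

$$|\Lambda-\widehat\Lambda(u)|\le2\varepsilon\Lambda+C\Phi_p(\rho).$$

Use this with $\varepsilon/4$ in place of $\varepsilon$ and rearrange.

(ii) Take $v_t=u^*(\widehat Y_t)$. Then $G^{v_t}(\widehat Y_t)=0$, so $G^{v_t}(Y_t)\le\Xi_t$. The maximum condition gives

$$\Lambda\le\mathbb E\int_0^TG^{v_t}(Y_t)\,dt\le\mathbb E\int_0^T\Xi_t\,dt .$$

Now apply (3.16) with $\varepsilon=1/2$. ■

The theorem also measures the distance to the optimum of the partial information problem itself.

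**Corollary 10** *Assume conditions 1–3 and $p>2$. Let $\mathcal A_0\subset\mathcal A$ be a class of controls, each equipped with an estimate of accuracy $\rho$ in $L^p$. Suppose that some member of $\mathcal A_0$ satisfies $u_t=u^*(\widehat Y_t)$. Then $J_0^*=\sup_{\mathcal A_0}J$ satisfies $0\le J^*-J_0^*\le C\rho^2$, and for every $u\in\mathcal A_0$*

$$(1-\varepsilon)\widehat\Lambda(u)-C\rho^2\le J_0^*-J(u)\le(1+\varepsilon)\widehat\Lambda(u)+C\rho^2 . \tag{3.17}$$

*In particular, every maximizer of $J$ over $\mathcal A_0$ satisfies $\widehat\Lambda(u)\le C\rho^2$.*

**Proof.** Theorem 9(i) for the distinguished member bounds $J^*-J_0^*$. Apply it again to $u$, and write $J_0^*-J(u)=\Lambda(u)-(J^*-J_0^*)$. For the last statement take $\varepsilon=1/2$. ■

## 4 Applications

We turn to the two information structures singled out in [13], and then to sharpness. Throughout, $u^*$ is an arbitrary optimal feedback. Since $\Lambda$ and $\widehat\Lambda$ are bounded, the bounds below are trivial when the accuracy parameter exceeds $1/2$.

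### 4.1 Delayed information

Let $0<\delta\le1$ and $\mathcal E_t=\mathcal F_{(t-\delta)^+}$. Let $\mathcal A_\delta$ be the class of $\{\mathcal E_t\}$-predictable controls. Put $\widehat Y_t=(t,\widehat X_t)$, where $\widehat X_t=X_{(t-\delta)-}$ for $t>\delta$ and $\widehat X_t=X_0$ otherwise.

**Theorem 11** *Under conditions 1–3, the rule $u_t=u^*(t,\widehat X_t)$ defines a control in $\mathcal A_\delta$ with $J^*-J(u)\le C\delta$. Moreover, (3.17) holds for $\mathcal A_0=\mathcal A_\delta$ with $\delta$ in place of $\rho^2$.*

**Proof.** The closed loop equation is solved successively on intervals of length $\delta$. For any control, take $\mathcal H_t=\mathcal E_t$ and $A_t=\widehat Y_t$. Let $\Omega_t$ be the event that $N$ has no atom in $[(t-\delta)^+,t]$, so that $P(\Omega_t^c)\le K\delta$. The Burkholder–Davis–Gundy inequality gives

$$\mathbb E\big[|X_t-\widehat X_t|^4\mathbf 1_{\Omega_t}\mid\mathcal E_t\big]\le C\delta^2 .$$

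So the estimate has accuracy $C\sqrt\delta$ in $L^4$, and Corollary 10 applies. ■

### 4.2 Partial observation

As in [13, Sections 4.2–4.3], suppose that the controller observes

$$Z_t=m\int_0^th(X_s)\,ds+B^Z_t+\int_0^t\!\!\int\xi\,N_\lambda(ds,d\xi).$$

Here $m\ge1$ is the signal strength, and $B^Z$ is a $k$-dimensional $\{\mathcal F_t\}$-Brownian motion, possibly correlated with $B$. The measure $N_\lambda$ is obtained by thinning a Poisson random measure at a state-dependent rate $\lambda(t,X_{t-},\xi)$. We assume that the last term has finite variation and that

$$K^{-1}|x-x'|\le|h(x)-h(x')|\le K|x-x'| . \tag{4.1}$$

Let $\mathcal A_Z$ consist of the controls in $\mathcal A$ that are predictable for the filtration generated by their own observation process. In [13], problems of this type are converted into the control of a Zakai equation. The following result needs no filter.

The process $Z^c_t=Z_t-\sum_{s\le t}(Z_s-Z_{s-})$ is observable. By (4.1), $h$ has a left inverse $h^{-1}$ that is Lipschitz on all of $\mathbb R^k$. Put $t_j=j/m$, let $\widehat X_t=0$ for $t\le t_1$, and set

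$$\widehat X_t=h^{-1}\big(Z^c_{t_j}-Z^c_{t_{j-1}}\big),\qquad t_j<t\le t_{j+1},\quad j\ge1 .$$

**Theorem 12** *In this setting, under conditions 1–3 and (4.1), the rule $u_t=u^*(t,\widehat X_t)$ defines a control in $\mathcal A_Z$ with $J^*-J(u)\le C/m$. Moreover, (3.17) holds for $\mathcal A_0=\mathcal A_Z$ and $\widehat Y_t=(t,\widehat X_t)$, with $1/m$ in place of $\rho^2$. The constants may also depend on $k$.*

**Proof.** The closed loop system is solved successively on the intervals $(t_j,t_{j+1}]$. Now consider any control. For $t\in(t_j,t_{j+1}]$ with $j\ge1$, take $\mathcal H_t=\mathcal F_{t_{j-1}}$ and $A_t=(t,X_{t_{j-1}})$. Let $\Omega_t$ be the event that $N$ has no atom in $(t_{j-1},t]$. For $t\le t_1$ take $\Omega_t=\emptyset$. Then $\int_0^TP(\Omega_t^c)dt\le C/m$.

Since $m(t_j-t_{j-1})=1$,

$$|\widehat X_t-X_{t_{j-1}}|\le C\sup_{t_{j-1}\le s\le t}|X_s-X_{t_{j-1}}|+C\big|B^Z_{t_j}-B^Z_{t_{j-1}}\big| .$$

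By the Burkholder–Davis–Gundy inequality, (2.2) holds with $p=4$ and $\rho=Cm^{-1/2}$. Apply Corollary 10. ■

### 4.3 Sharpness

**Proposition 13** *For each $p\ge1$, the order $\Phi_p(\rho)$ in Theorem 9(i) cannot be improved. Neither can the orders $\delta$ and $1/m$ in Theorems 11 and 12, even if the stated rule is replaced by the best control in $\mathcal A_\delta$ or $\mathcal A_Z$.*

**Proof.** Let $n=d=T=1$, $X=B$ and $g=0$.

For the first claim take $U=\{-1,1\}$ and $f=v\sin x$, so that $G^v=|\sin x|-v\sin x$. Let $\vartheta$ be an $\mathcal F_0$-measurable uniform variable on $(0,1)$. Put $\widehat X_t=-X_t$ if $\vartheta|2X_t|^p\le\rho^p$, and $\widehat X_t=X_t$ otherwise. Then (2.2) holds with $A_t=Y_t$, $\Omega_t=\Omega$ and $\mathcal H_t$ generated by $X_t$. The control $u_t=u^*(t,\widehat X_t)$ has $\widehat\Lambda(u)=0$, whereas

$$\Lambda(u)=2\,\mathbb E\int_0^1|\sin B_t|\min\Big(1,\frac{\rho^p}{|2B_t|^p}\Big)dt\ge c\int_0^1x\min\Big(1,\frac{\rho^p}{(2x)^p}\Big)dx\ge c'\,\Phi_p(\rho)$$

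with constants $c,c'>0$ independent of $\rho$.

For the second claim take $U=[-1,1]$ and $f=-(v-\sin x)^2$. In Section 4.2 take $h(x)=x$, no jumps, and $B^Z$ independent of $B$. In both problems the conditional law of $X_t$ is Gaussian with a deterministic variance $\varsigma(t)$. It equals $\min(t,\delta)$ for the delay, and $m^{-1}\tanh(mt)$ for the observation, by the Kalman–Bucy formula. The smallest possible loss is the time integral of the expected conditional variance of $\sin X_t$. A Gaussian computation shows that this expected variance equals

$$\tfrac12\big(1-e^{-\varsigma(t)}\big)+\tfrac12e^{-2t}\big(e^{\varsigma(t)}-1\big).$$

Its integral is at least $c\delta$ in the first case and $c/m$ in the second. ■

**Remark 14** The conditioning in Definition 1 is needed. In the first example above, put $\widehat X_t=-X_t$ when $|X_t|\le r$, and $\widehat X_t=X_t$ otherwise. The loss is of order $r^2$. The unconditional $L^p(dt\times P)$ norm of the error is of order $\rho=r^{1+1/p}$, so for $p\ge2$ the loss is much larger than $\Phi_p(\rho)$.

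**Remark 15** Without condition 3, an optimal feedback need not be stable at all, a phenomenon that goes back to Hermes [7]. Take $dX_t=u_t\,dt$, $X_0=0$, $U=\{-1,1\}$, $T=1$, $f=0$ and $g=-\cos x$. For $0<|x|\le1$ the optimal action is the sign of $x$. Let $u$ change sign after each interval of length $\rho/2$, and put $\widehat X_t=\rho u_t/2$. Then $|\widehat X_t-X_t|\le\rho$ and $u_t$ is optimal at $\widehat X_t$, but the loss tends to $1-\cos1$ as $\rho\to0$.

**Remark 16** Our results do not cover everything allowed in [13]. They exclude states governed by an SPDE, random coefficients, Lévy measures of infinite mass in the state equation, and the unbounded coefficients of the consumption example there. We do not know which of these extensions admit a principle of the form (1.1).
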